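# Recovering the sign of the non-linearity parameter from a narrow band of a perturbed random field on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameter $f_{\rm NL}$ of a quadratically perturbed Gaussian field on the sphere can be estimated consistently from the multipoles $rL\le\ell\le L$. For a power spectrum of index $\alpha>2$, its absolute value always can, while its sign undergoes two phase transitions. The total variation distance between the laws of the data under $f_{\rm NL}$ and $-f_{\rm NL}$ tends to $1$ if $\alpha<4$ and to $0$ if $\alpha>5$. For $4<\alpha<5$ it tends to the probability that the Gaussian field exceeds the level $1/(2|f_{\rm NL}|)$. In this range the information lies along the curves where the quadratic map folds. Every polynomial statistic of bounded degree then has a vanishing signal-to-noise ratio for the sign, whereas a damped needlet bispectrum gives an asymptotically optimal test.

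## 1 Introduction

Inference on a spherical random field rests on a single realization, observed at increasing resolution. The standard example from the study of the Cosmic Microwave Background is the local model
$$T=T_G+f_{\rm NL}(T_G^2-1),$$
where $T_G$ is an isotropic Gaussian field. The parameter $f_{\rm NL}$ is usually measured with the bispectrum estimator of Komatsu, Spergel and Wandelt (KSW) [10].

Durastanti [7] studies this estimator when only the band $rL\le\ell\le L$ is observed and the power spectrum decays like $\ell^{-\alpha}$. The variance obtained there has order $L^{\alpha-4}$, and the central limit theorem is stated for $\alpha>4$, where this variance diverges. Is the divergence a defect of the estimator, or does the band fail to determine $f_{\rm NL}$?

Earlier work falls into two groups. In cosmology, the optimality of the bispectrum has been examined through Cramér–Rao bounds and expansions in $f_{\rm NL}$ [1, 6], and recently at the field level [5]. It is understood there that long modes modulate the small-scale power, and that the trispectrum measures $f_{\rm NL}^2$ without seeing its sign [6, 9, 13]. In probability, high-frequency limit theorems are available for the bispectrum [14], its needlet version [11], and single multipoles of Gaussian-subordinated fields [15]. The low power of nearly equilateral configurations is already noted in [14]. These results concern particular statistics or infinitesimal changes of the parameter. We know of no earlier result that compares the full laws of the band under $f_{\rm NL}$ and $-f_{\rm NL}$.

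In this paper we carry out that comparison. Let $D_L$ be the total variation distance between the two laws, for fixed $f_{\rm NL}\ne0$. Our main result, Theorem 9, gives
$$
\lim_{L\to\infty}D_L=\begin{cases}1,&2<\alpha<4,\\[2pt] \mathbb P\Big(\max_{\mathbb S^2}T_G>\dfrac1{2|f_{\rm NL}|}\Big),&4<\alpha<5,\\[6pt] 0,&\alpha>5.\end{cases}
$$
At $\alpha=4$ and $\alpha=5$, all limit points lie strictly between the neighbouring values. It follows that a consistent estimator of $f_{\rm NL}$ exists if and only if $\alpha<4$. For $4<\alpha<5$ the sign can still be recovered on an explicit event, although the signal-to-noise ratio of every polyspectrum estimator tends to zero.

The exponents can be guessed as follows. The band is close to a Gaussian field modulated by $\sigma=1+2f_{\rm NL}T_G$, and such a field has a symmetric law. In a cell of side $1/L$, the quadratic term creates a skewness of order $L^{1-\alpha/2}/|\sigma|$. Summing its square over $L^2$ typical cells gives $L^{4-\alpha}$. If $\sigma$ vanishes along a curve, there are also about $L$ cells where $|\sigma|\approx1/L$, and these contribute $L^{5-\alpha}$. The proof combines a change of variables in the spirit of Ramer [19], an uncertainty principle near the zeros of $\sigma$, and a bounded modification of the needlet bispectrum.

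Section 2 sets up the model. Section 3 states the auxiliary results and the main theorems. Section 4 contains the proofs.

## 2 Preliminary results

We write $f=f_{\rm NL}$. All functions are real, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb S^2)$, and $d(x,y)$ is the geodesic distance. A function is identified with the corresponding multiplication operator. Constants $c,C>0$ do not depend on $L$, which is always large. For background see [3, 16, 18].

### 2.1 Gaussian fields and their quadratic perturbation

Let $Y_{\ell,m}$ be real orthonormal spherical harmonics. We often use the triangle rule: a product of harmonics of degrees $\ell_1,\ell_2$ contains only degrees between $|\ell_1-\ell_2|$ and $\ell_1+\ell_2$.

**Condition 1.** For independent standard Gaussian variables $\zeta_{\ell,m}$ and known constants $A>0$, $\alpha>2$,
$$T_G=\sum_{\ell\ge1}\sum_{m=-\ell}^{\ell}\sqrt{C_\ell}\,\zeta_{\ell,m}Y_{\ell,m},\qquad C_\ell=A(1+\ell)^{-\alpha}.$$

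This condition is assumed throughout. The *modulation* $\sigma=1+2fT_G$ has spatial average $1$ and satisfies
$$\sigma^2=1+4f^2+4fT.\tag{1}$$
Its zeros are the points where $T_G$ takes the value at which $t\mapsto t+ft^2$ folds. For $f\neq0$ define the *fold event* and the excursion probability
$$\mathcal F=\{\min\sigma<0\},\qquad p(f)=\mathbb P\big(\max T_G>1/(2|f|)\big).$$

By a polynomial of degree at most $n$ in $\zeta$ we mean an element of the sum of the Wiener chaoses of orders $0,\dots,n$. We use three standard facts.

- **(G1)** The Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ holds for Malliavin differentiable $F$ [18].
- **(G2)** On polynomials of degree at most $n$, the $L^q$ norms, $1\le q<\infty$, are equivalent with constants depending only on $n$ and $q$. Also $\mathbb E\|\nabla^kF\|_{\rm HS}^2\le n^k\,\mathbb EF^2$ [3, 18].
- **(G3)** A nonzero polynomial of degree at most $n$ satisfies $\mathbb P\big(|F|\le t(\mathbb EF^2)^{1/2}\big)\le Cnt^{1/n}$ for $t>0$, with $C$ universal [4].

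### 2.2 The narrow band and needlet filters

Fix $r\in(0,1/2)$. Let $\Pi$ be the orthogonal projection onto the span $\mathcal B_L$ of the harmonics with $rL\le\ell\le L$, and let $N=\dim\mathcal B_L\asymp L^2$. The observation is $\Pi T$, and $P_f$ denotes its law.

Since $T_G$ is symmetric, $P_{-f}$ is the law of $-\Pi T$. Hence
$$D_L(f):=d_{\rm TV}(P_f,P_{-f})=\sup_\phi\mathbb E\,\phi(\Pi T),\tag{2}$$
where $\phi:\mathcal B_L\to[-1,1]$ ranges over odd measurable functions. When the two signs are equally likely, the best probability of guessing correctly is $(1+D_L(f))/2$.

Fix nonzero, nonnegative functions $\psi_1,\dots,\psi_4\in C_c^\infty((1/2,1))$ with disjoint supports. Let $\Psi_i$ be the operator that multiplies the harmonics of degree $\ell$ by $\psi_i(\ell/L)$. Its kernel satisfies the needlet bound [17]
$$|\Psi_i(x,y)|\le CL^2(1+Ld(x,y))^{-4}.\tag{3}$$
Put
$$\varepsilon=L^{1-\alpha/2},\qquad \nu_i^2=\operatorname{Var}(\Psi_iT_G(x))\asymp\varepsilon^2,\qquad X_i=\nu_i^{-1}\Psi_iT .$$
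The field $X=(X_1,\dots,X_4)$ is a linear function of the observation.

### 2.3 Low and high frequencies

Fix $\delta\in(0,r/2)$ so small that the closed $\delta$-neighbourhoods of the four supports are disjoint. Write $T_G=U+W$, where $U$ contains the degrees $\ell\le\delta L$, and put $\sigma_L=1+2fU$. The triangle rule gives $\Pi(U^2)=0$, so
$$\Pi T=\Pi(\sigma_LW)+f\,\Pi(W^2).\tag{4}$$

We have $W=B\zeta$, where $B$ is the multiplier $\sqrt{C_\ell}\,\mathbf 1_{\ell>\delta L}$. It satisfies $\|B\|_{\rm op}\le C\varepsilon/L$, and $\mathbb EW(x)^2\le C\varepsilon^2$. For bounded $h$,
$$\operatorname{Var}\langle W^2,h\rangle=2\|BhB\|_{\rm HS}^2\le2\|B\|_{\rm op}^2\,\mathbb EW(x)^2\,\|h\|^2\le CL^{-\alpha}\varepsilon^2\|h\|^2.\tag{5}$$
If $h$ has zero average, then $\langle W^2,h\rangle$ lies in the second chaos.

The subscript $U$ denotes conditioning on $U$. For any event $\mathcal E$ determined by $T_G$, martingale convergence gives $\mathbb P_U(\mathcal E)\to\mathbf 1_{\mathcal E}$ in $L^1$. Therefore, for uniformly bounded random variables $\phi_L$,
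$$\mathbb E[\mathbf 1_{\mathcal E}\phi_L]=\mathbb E[\mathbf 1_{\mathcal E}\,\mathbb E_U\phi_L]+o(1).\tag{6}$$

**Lemma 2.** *Let $0<\gamma<\alpha/2-1$ and $f\ne0$.*

1. *Almost surely $U\to T_G$ in the Hölder space $C^\gamma$. Each moment of $\|U\|_{C^\gamma}$ is bounded in $L$, and $\mathbb E\|W\|_\infty\le CL^{-\gamma}$.*
2. *$\mathbb P(\mathcal F)=p(f)\in(0,1)$ and $\mathbb P(\min\sigma=0)=0$.*
3. *If $\alpha\ge5$, then almost surely $\sigma^2+|\nabla\sigma|^2>0$ everywhere.*

## 3 Identification of the sign and estimation of the nonlinearity parameter

We first bound the information contained in the band, and then construct the statistics that extract it.

### 3.1 Approximate symmetry of the band

Given $U$, the right-hand side of (4) is a quadratic perturbation of a Gaussian vector. The next lemma controls such perturbations in any dimension.

**Lemma 3.** *Let $(\xi,\eta)$ be a countable family of independent standard Gaussian variables, with $\xi\in\mathbb R^N$. Let $u\in\mathbb R^N$ have components in its second chaos, with $\mathbb E|u|^2\le J$ and $\mathbb E\|\nabla_\xi u\|_{\rm op}\le\beta$. For $s,t\in[-1,1]$ and a universal constant $C$,*
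$$d_{\rm TV}(\xi+su,\xi+tu)\le1-\exp\big(-C\sqrt J(1+J)^3\big)+C\beta(1+\sqrt J).\tag{7}$$

The covariance of the Gaussian term in (4) is governed by the operator $\Gamma=\Pi\sigma_L^2\Pi$ on $\mathcal B_L$. It is invertible because $\sigma_L$ is a nonzero polynomial. If $\min\sigma_L\ge c$, then $\|\Gamma^{-1}\|_{\rm op}\le C$ and $\operatorname{tr}\Gamma^{-1}\le CL^2$. Regular zeros increase the trace by at most one power of $L$.

**Lemma 4.** *Suppose that $\sigma_L\to\sigma$ in $C^1$ and that $\sigma^2+|\nabla\sigma|^2>0$ everywhere. There is $C=C(\sigma)$ such that, for all large $L$ and all $\tau\in(0,1]$,*
$$\|\Gamma^{-1}\|_{\rm op}\le CL^2,\qquad\int\frac{dx}{\sigma_L^2+\tau^2}\le\frac C\tau,\qquad\operatorname{tr}\Gamma^{-1}\le CL^3.$$

For real $s$, put $T^{(s)}=\Pi(\sigma_LW)+sf\,\Pi(W^2)$. Replacing $W$ by $-W$ shows that, given $U$, the vector $T^{(-1)}$ has the law of $-T^{(1)}=-\Pi T$. Let $d_L$ be the total variation distance between the conditional laws of $T^{(1)}$ and $T^{(-1)}$. For every $\phi$ as in (2),
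$$|\mathbb E_U\phi(\Pi T)|\le d_L,\qquad\text{and hence}\qquad D_L(f)\le\mathbb E\,d_L.\tag{8}$$

**Proposition 5.** *Let $\lambda\ge1$, $|s|,|t|\le\lambda$ and $0<\gamma<\alpha/2-1$. The distance between the conditional laws of $T^{(s)}$ and $T^{(t)}$ is at most the right-hand side of (7), with*
$$J=C\lambda^2f^2\varepsilon^2\operatorname{tr}\Gamma^{-1},\qquad\beta=C\lambda|f|L^{-\gamma}\|\Gamma^{-1}\|_{\rm op}^{1/2},$$
*where $C$ does not depend on $f$, $\lambda$ or $U$. In particular, for fixed $f\neq0$:*

1. *Almost surely on $\mathcal F^c$, $d_L\to0$ if $\alpha>4$, and $\limsup d_L<1$ if $\alpha=4$.*
2. *Almost surely, $d_L\to0$ if $\alpha>5$, and $\limsup d_L<1$ if $\alpha=5$.*

### 3.2 A damped bispectrum

For $\tau>0$ define the odd statistic
$$S_\tau=\int_{\mathbb S^2}\Phi\big(X(x)/\tau\big)\,dx,\qquad\Phi(z)=z_1z_2z_3\,e^{-|z|^2/2},\quad z\in\mathbb R^4.$$
Without the exponential factor, this is a continuous version of the needlet bispectrum [11]. Gaussian damping is familiar from robust regression [8]. Here it confines the statistic to the region $|\sigma|\lesssim\tau$, with no need to locate that region first. The fourth filter only strengthens the damping.

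To describe $S_\tau$, put $\theta=|f|\varepsilon/\tau$ and $\rho=1+|\sigma_L|/\tau$, and define
$$\omega=\sup_{x,y}\frac{|\sigma_L(x)-\sigma_L(y)|}{1+Ld(x,y)},\qquad a=\int\rho^{-2},\qquad\mu=\int\Big(\frac{\sigma_L}\tau\Big)^2\rho^{-10}.$$
Thus $\omega$ is the oscillation of $\sigma_L$ at scale $1/L$. The quantities $a$ and $\mu$ are smoothed areas of the regions $|\sigma_L|\lesssim\tau$ and $|\sigma_L|\approx\tau$.

**Proposition 6.** *Suppose $f\neq0$ and $\theta\le1$. On the event $\{\omega\le\tau\}$,*
$$S_\tau=S^0+\operatorname{sgn}(f)M+R,$$
*where $S^0$ is symmetric given $U$, $M$ is a function of $U$, and*
$$\mathbb E_U(S^0)^2\le CL^{-2}a,\qquad M\ge\theta\Big(c\mu-C\frac{\omega^2}{\tau^2}a\Big),\qquad\mathbb E_U|R|\le C\theta\big(\theta a+L^{-1}a^{1/4}\big).$$
*The constants do not depend on $f$, $\tau$ or $U$.*

**Lemma 7.** *Fix $f\ne0$ and $\gamma\in(0,1]$ with $\gamma<\alpha/2-1$. Then $\omega\le\|\sigma_L\|_{C^\gamma}L^{-\gamma}$ and $\mathbb Ea\le C\tau$. Almost surely on $\mathcal F$, there is a random $c_*>0$ such that $\mu\ge c_*\tau^{1/\gamma}$ for all large $L$ and all $\tau\le1/2$.*

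### 3.3 The modulation and the absolute value

The local power of the band estimates $\sigma^2$, which is the principle behind trispectrum estimators [9, 13]. Let $\Psi_{1,n}$, $\nu_{1,n}$ and $X_{1,n}$ be defined with $n=\lceil\log L\rceil$ in place of $L$, and set
$$\widehat g_L=\frac{\|\Psi_{1,n}(X_1^2)\|}{4\nu_{1,n}\|X_1\|}.$$

**Proposition 8.** *Fix $f\in\mathbb R$ and $\gamma$ as in Lemma 7.*

1. *For bounded $h$, $\ \mathbb E|\langle X_1^2-\sigma^2,h\rangle|\le C\|h\|_\infty L^{-\gamma}$.*
2. *$\widehat g_L\to|f|$ in probability.*
3. *If an event $\mathcal E$ is determined by $\sigma^2$, there are even statistics $\chi_L(\Pi T)\in[0,1]$ converging to $\mathbf 1_{\mathcal E}$ in probability. For $f\ne0$ this applies to $\mathcal F$, and, if $\alpha\ge5$, to every event determined by $T_G$.*

### 3.4 The two phase transitions

Let $\tau_L=1$ if $\alpha<4$, $\ \tau_L=L^{-1/2}$ if $\alpha=4$, and $\tau_L=(\log L)/L$ if $\alpha>4$. This choice does not depend on $f$.

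**Theorem 9.** *Fix $f\ne0$. As $L\to\infty$:*

1. *If $2<\alpha<4$, then $D_L(f)\to1$.*
2. *If $\alpha=4$, then $p(f)<\liminf D_L(f)\le\limsup D_L(f)<1$.*
3. *If $4<\alpha<5$, then $D_L(f)\to p(f)$.*
4. *If $\alpha=5$, then $0<\liminf D_L(f)\le\limsup D_L(f)<p(f)$.*
5. *If $\alpha>5$, then $D_L(f)\to0$.*

*Moreover, $\operatorname{sgn}S_{\tau_L}\to\operatorname{sgn}f$ in probability if $\alpha<4$, and in probability on $\mathcal F$ if $4\le\alpha<5$. If $\alpha>4$, then $\mathbb E[\mathbf 1_{\mathcal F^c}\phi_L(\Pi T)]\to0$ for all odd $\phi_L$ with $|\phi_L|\le1$.*

Define the estimator $\widetilde f_L=\widehat g_L$ if $S_{\tau_L}\ge0$, and $\widetilde f_L=-\widehat g_L$ otherwise.

**Corollary 10.** *If $\alpha<4$, then $\widetilde f_L$ is consistent at every $f\in\mathbb R$. If $\alpha\ge4$ and $f\ne0$, no estimator based on $\Pi T$ is consistent at both $f$ and $-f$. For $0<\eta\le|f|$, every estimator $\widehat f$ satisfies*
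$$P_f(|\widehat f-f|<\eta)+P_{-f}(|\widehat f+f|<\eta)\le1+D_L(f).\tag{9}$$
*For $\alpha\notin\{4,5\}$, the estimator $\widetilde f_L$ attains this bound in the limit.*

The intermediate phase does not show in moments of fixed order. The next result covers the KSW estimator and all polyspectrum estimators of bounded order, with arbitrary deterministic weights.

**Theorem 11.** *Fix $\alpha>4$, $f\ne0$ and $n\ge1$. There is $C$ such that, for all large $L$ and every polynomial $\mathcal P$ of degree at most $n$ on $\mathcal B_L$,*
$$\Big|\int\mathcal P\,dP_f-\int\mathcal P\,dP_{-f}\Big|\le CL^{2-\alpha/2}\sqrt{\operatorname{Var}\mathcal P(\Pi T)}.$$

Under the local alternatives considered in [7], folds disappear and one threshold remains.

**Theorem 12.** *Let $f_L\to0$ and $t_L=|f_L|L^{2-\alpha/2}$. Then $D_L(f_L)\to0$ if and only if $t_L\to0$, and $D_L(f_L)\to1$ if and only if $t_L\to\infty$.*

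**Remark 13 (Interpretation and scope).**

1. *A non-perturbative effect.* Gaussian concentration gives $\log p(f)\sim-1/(8f^2\operatorname{Var}T_G(x))$ as $f\to0$. The limit in the intermediate phase therefore vanishes to all orders in $f$, and is negligible at cosmological amplitudes. It does not depend on $r$.
2. *The role of the missing multipoles.* By (1) and Proposition 8, $\langle X_1^2,Y_{1,0}\rangle/(4\langle T,Y_{1,0}\rangle)\to f$ in probability. Adding a single dipole coefficient to the band thus restores consistency for every $\alpha>2$.
3. *The critical exponents.* At $\alpha=4$ and $\alpha=5$ we prove only the strict inequalities stated. Convergence of $D_L(f)$ at these two values is left open.

## 4 Proofs

### 4.1 Preliminary results

**Proof of Lemma 2.** By [12, Section 4], an isotropic Gaussian field with $\sum_\ell C_\ell\ell^{1+b}<\infty$ has paths in $C^\gamma$ for all $\gamma<b/2$. Applying this with an exponent slightly larger than $\gamma$ places $T_G$ in a separable subspace of $C^\gamma$. Since $U=\mathbb E_UT_G$, Fernique's theorem and vector-valued martingale convergence give the claims on $U$.

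Let $T'$ be the Gaussian field with spectrum $C_\ell(1+\ell)^{2\gamma}$. It is continuous, and the covariance of $(\delta L)^{-\gamma}T'$ dominates that of $W$. Anderson's inequality gives $\mathbb E\|W\|_\infty\le(\delta L)^{-\gamma}\mathbb E\|T'\|_\infty$.

For part 2, symmetry gives $\mathbb P(\mathcal F)=p(f)$. The function $t\mapsto\mathbb P(\max T_G\le t)$ is less than $1$. It is positive for $t>0$, because $0$ lies in the support of a centred Gaussian measure. It is also log-concave, and hence continuous on $(0,\infty)$.

For part 3, we have $\sigma\in C^{7/5}$ almost surely. Suppose that $\|\sigma\|_{C^{7/5}}\le H$ and that $\sigma$ and $\nabla\sigma$ have a common zero. Take an $h$-net with $O(h^{-2})$ points. At one of them, $|\sigma|\le CHh^{7/5}$ and $|\nabla\sigma|\le CHh^{2/5}$. The Gaussian vector $(\sigma(x),\nabla\sigma(x))$ has a uniformly bounded density, since its dipole part is already nondegenerate. The event in question therefore has probability at most $C_Hh^{-2}h^{7/5}h^{4/5}=C_Hh^{1/5}$. Let $h\to0$ and then $H\to\infty$. ∎

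### 4.2 Auxiliary results

**Proof of Lemma 3.** All derivatives are taken in $\xi$. The matrix $\nabla u$ is linear in $(\xi,\eta)$, so $\nabla u(\xi+h)-\nabla u(\xi)=H(h)$ for a deterministic linear map $H$. For a unit vector $h$ we have $\mathbb E[\operatorname{sgn}(\xi\cdot h)\nabla u]=\sqrt{2/\pi}\,H(h)$. Thus
$$\|H(h)\|_{\rm op}\le2\beta|h|\qquad(h\in\mathbb R^N).\tag{10}$$

Fix $\eta$. The set $\mathcal O=\{\xi:\|\nabla u\|_{\rm op}<1/2\}$ is open and convex, so $F_s=\mathrm{id}+su$ is a diffeomorphism from $\mathcal O$ onto its image. Let $\varphi$ be the standard Gaussian density, and let $q_s$ be the density of the image of $\mathbf 1_{\mathcal O}\varphi\,d\xi$ under $F_s$. On $\mathcal O$,
$$\log\frac{q_s}{\varphi}(F_s\xi)=s\,\xi\cdot u+\frac{s^2}2|u|^2-\log\det(I+s\nabla u).$$
The logarithmic series gives $|\log\det(I+K)-\operatorname{tr}K|\le\|K\|_{\rm HS}^2$ when $\|K\|_{\rm op}\le1/2$. Hence
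$$\Big|\log\frac{q_s}\varphi(F_s\xi)\Big|\le|p_1(\xi)|+p_2(\xi),\tag{11}$$
where $p_1=\xi\cdot u-\operatorname{tr}\nabla u$ and $p_2=|u|^2+\|\nabla u\|_{\rm HS}^2$. Both are polynomials of degree at most $4$ in $(\xi,\eta)$. Gaussian integration by parts gives $\mathbb Ep_1^2\le\mathbb Ep_2\le3J$, and (G2) gives $\mathbb Ep_2^2\le CJ^2$.

Let $\mathcal G=\{\|\nabla u\|_{\rm op}<1/4,\ 32\beta|u|<1\}$. Then $\mathbb P(\mathcal G^c)\le4\beta+32\beta\sqrt J$. On $\mathcal G$, the closed ball with centre $\xi$ and radius $4|u(\xi)|$ lies in $\mathcal O$, by (10). For $z$ in this ball,
$$|su(\xi)-tu(z)|\le2|u(\xi)|+\tfrac12|z-\xi|\le4|u(\xi)|.$$
So $z\mapsto F_s\xi-tu(z)$ is a contraction of the ball into itself. Its fixed point $\xi'$ satisfies $F_t\xi'=F_s\xi$.

Apply (11) at $(s,\xi)$ and at $(t,\xi')$, and expand $p_i(\xi')$ around $\xi$. On $\mathcal G$ this gives
$$\Big|\log\frac{q_t}{q_s}(F_s\xi)\Big|\le\Lambda:=2\sum_{i=1}^2\sum_{k=0}^4\|\nabla^kp_i(\xi)\|_{\rm HS}\,(4|u(\xi)|)^k.$$
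By Cauchy–Schwarz and (G2), $\mathbb E\Lambda\le C\sqrt J(1+J)^3$. Given $\eta$, the two laws dominate $q_s$ and $q_t$ respectively. Averaging over $\eta$ and using Jensen's inequality,
$$1-d_{\rm TV}\ge\mathbb E\int\min(q_s,q_t)\ge\mathbb E[\mathbf 1_{\mathcal G}e^{-\Lambda}]\ge e^{-\mathbb E\Lambda}-\mathbb P(\mathcal G^c).\qquad∎$$

**Proof of Lemma 4.** Choose a smooth vector field $v$ so close to $\nabla\sigma$ that $v\cdot\nabla\sigma_L+\sigma_L^2\ge c$ for all large $L$. For $h\in\mathcal B_L$ we have $\|\nabla h\|\le2L\|h\|$. Integration by parts gives
$$c\|h\|^2\le\int\sigma_L^2h^2-\int\sigma_L\big(2h\,v\cdot\nabla h+h^2\operatorname{div}v\big)\le CL\|\sigma_Lh\|\,\|h\|.$$
Thus $\langle\Gamma h,h\rangle\ge cL^{-2}\|h\|^2$, which is the first bound.

Next,
$$c\int\frac1{\sigma_L^2+\tau^2}\le4\pi+\frac1\tau\int v\cdot\nabla\arctan\frac{\sigma_L}\tau=4\pi-\frac1\tau\int\arctan\Big(\frac{\sigma_L}\tau\Big)\operatorname{div}v\le\frac C\tau.$$

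For the trace we use Berezin's convexity argument [2]. Let $e_k$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $g_k\ge cL^{-2}$. By Jensen's inequality,
$$\frac1{g_k}\le\frac C{g_k+L^{-2}}=\frac C{\int(\sigma_L^2+L^{-2})e_k^2}\le C\int\frac{e_k^2}{\sigma_L^2+L^{-2}}.$$
The addition formula gives $\sum_ke_k^2=N/(4\pi)$. Sum over $k$ and apply the second bound with $\tau=1/L$. ∎

**Proof of Proposition 5.** Condition on $U$, and let $\Sigma$ be the covariance of $\Pi(\sigma_LW)$. For $h\in\mathcal B_L$, the degrees of $\sigma_Lh$ lie in $[(r-\delta)L,(1+\delta)L]\subset(\delta L,2L]$. Hence
$$\langle\Sigma h,h\rangle=\|B(\sigma_Lh)\|^2\ge cL^{-\alpha}\langle\Gamma h,h\rangle,$$
and $\Sigma^{-1}\le CL^\alpha\Gamma^{-1}$. Put
$$\xi=\Sigma^{-1/2}\Pi(\sigma_LW),\qquad u=\lambda f\,\Sigma^{-1/2}\Pi(W^2),$$
so that $\Sigma^{-1/2}T^{(s)}=\xi+(s/\lambda)u$. Complete $\xi$ to an orthonormal basis $(\xi,\eta)$ of the Gaussian space generated by $W$.

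By (5), $\mathbb E_U|u|^2\le C\lambda^2f^2\varepsilon^2\operatorname{tr}\Gamma^{-1}$. The derivative $\nabla_\xi u$ is a restriction of $2\lambda f\,\Sigma^{-1/2}\Pi WB$, whose norm is at most $C\lambda|f|\,\|\Gamma^{-1}\|_{\rm op}^{1/2}\|W\|_\infty$. Lemmas 2 and 3 now give the first assertion.

Take $\lambda=1$. Almost surely on $\mathcal F^c$, we have $\min\sigma_L\to\min\sigma>0$. Then $J=O(L^{4-\alpha})$ and $\beta\to0$, which proves part 1. If $\alpha\ge5$, Lemma 4 applies almost surely. With $\gamma=7/5$ it gives $J=O(L^{5-\alpha})$ and $\beta=O(L^{-2/5})$, which proves part 2. ∎

**Proof of Proposition 6.** All expectations in this proof are conditional on $U$.

*Step 1: the filtered fields.* By (4), $X_i=V_i+fQ_i$, where
$$V_i=\nu_i^{-1}\Psi_i(\sigma_LW),\qquad Q_i=\nu_i^{-1}\Psi_i(W^2).$$
The Gaussian fields $V_1,\dots,V_4$ are independent. Indeed, by the triangle rule and the choice of $\delta$, they involve disjoint sets of multipoles of $W$.

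Put $Z_i=\nu_i^{-1}\Psi_iW$, which has unit variance, and write
$$V_i=\sigma_LZ_i+\Delta_i,\qquad\Delta_i=\nu_i^{-1}[\Psi_i,\sigma_L]W.$$
By (3), the kernel of the commutator is bounded by $C\omega L^2(1+Ld(x,y))^{-3}$. Its operator norm is therefore at most $C\omega$, and its rows have $L^2$ norm at most $C\omega L$. Using also (5) with $h=\Psi_i(x,\cdot)$, we obtain
$$\mathbb E\Delta_i(x)^2\le C\omega^2,\qquad\mathbb EQ_i(x)^2\le C\varepsilon^2.\tag{12}$$

From now on assume $\omega\le\tau$. The gradient in $\zeta$ of $\langle V_i,h\rangle$ is $\nu_i^{-1}B\sigma_L\Psi_ih$, and the commutator bound gives
$$\|\nu_i^{-1}B\sigma_L\Psi_ih\|\le CL^{-1}\big(\|\sigma_Lh\|+\omega\|h\|\big)\le CL^{-1}\tau\|\rho h\|.\tag{13}$$

Let $v_i(x)=\mathbb EV_i(x)^2/\tau^2$. By (12), $1+v_i\asymp\rho^2$, so $\mathbb E(1+|V_i(x)|/\tau)^{-2}\le C/\rho(x)$. For rapidly decreasing $g$ and any random variable $\chi$, independence and Hölder's inequality yield
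$$\mathbb E|g(V(x)/\tau)|\le C_g\,\rho(x)^{-4},\qquad\mathbb E|\chi\,g(V(x)/\tau)|\le C_g(\mathbb E\chi^4)^{1/4}\rho(x)^{-3}.\tag{14}$$

*Step 2: Taylor expansion.* Write $\Phi_i$ and $\Phi_{ij}$ for the partial derivatives of $\Phi$ evaluated at $V/\tau$. Set
$$S^0=\int\Phi(V/\tau),\qquad S^1=\frac f\tau\sum_i\int Q_i\Phi_i.$$
The variable $S^0$ is symmetric because $\Phi$ is odd. We have
$$|\Phi(z+q)-\Phi(z)-\nabla\Phi(z)\cdot q|\le C|q|^2(1+|q|)^8(1+|z|)^{-8}.$$
The proof of (14) needs only $|g(z)|\le C(1+|z|)^{-8}$. Take $q=fQ(x)/\tau$ and use (12), (14), (G2) and $\theta\le1$. This gives
$$\mathbb E|S_\tau-S^0-S^1|\le C\theta^2a.\tag{15}$$

*Step 3: fluctuations.* By (G1), (13) and (14),
$$\mathbb E(S^0)^2\le CL^{-2}\sum_i\mathbb E\|\rho\Phi_i\|^2\le CL^{-2}a.$$
The gradient of $S^1$ is
$$\frac{2f}\tau\sum_i\nu_i^{-1}B(W\,\Psi_i\Phi_i)+\frac f{\tau^2}\sum_{i,j}\nu_j^{-1}B\sigma_L\Psi_j(Q_i\Phi_{ij}).$$
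By (3), $(\Psi_i\Phi_i)(x)^2\le C\int|\Psi_i(x,y)|\Phi_i(y)^2dy$. Hence (14) gives
$$\mathbb E\|W\,\Psi_i\Phi_i\|^2\le C\varepsilon^2\int\rho^{-3},\qquad\mathbb E\|\rho\,Q_i\Phi_{ij}\|^2\le C\varepsilon^2\int\rho^{-1}.$$
Together with (G1) and (13), these bounds give
$$\operatorname{Var}S^1\le C\theta^2L^{-2}\int\rho^{-1}\le C\theta^2L^{-2}a^{1/2}.\tag{16}$$
Define $M=\operatorname{sgn}(f)\,\mathbb ES^1$. The bound on $R$ follows from (15) and (16).

*Step 4: the mean.* Since $Q_i(x)$ is in the second chaos, two Gaussian integrations by parts give
$$\mathbb E[Q_i\Phi_i]=\frac1{2\tau^2}\sum_{j,k}\mathbb E[Q_iV_jV_k]\;\mathbb E\,\partial_{ijk}\Phi(V/\tau).$$
By independence and parity, the last factor vanishes unless $\{i,j,k\}=\{1,2,3\}$. For $Z\sim\mathcal N(0,v)$ one has $\mathbb Ee^{-Z^2/2}=(1+v)^{-1/2}$ and $\mathbb E[(1-Z^2)e^{-Z^2/2}]=(1+v)^{-3/2}$. In the nonvanishing case the factor therefore equals
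$$w=(1+v_4)^{-1/2}\prod_{i=1}^3(1+v_i)^{-3/2}\asymp\rho^{-10}.$$
Consequently
$$M=\frac{|f|}{\tau^3}\int w\,b,\qquad b=\mathbb E[Q_1V_2V_3+V_1Q_2V_3+V_1V_2Q_3].$$

Wick's formula and the Gaunt integral give
$$\mathbb E[Q_1Z_2Z_3]=\frac{2}{(4\pi)^2\nu_1\nu_2\nu_3}\sum_{\ell_1,\ell_2,\ell_3}C_{\ell_2}C_{\ell_3}\begin{pmatrix}\ell_1&\ell_2&\ell_3\\0&0&0\end{pmatrix}^2\prod_{i=1}^3(2\ell_i+1)\psi_i(\ell_i/L).$$
All terms are nonnegative, and all contributing triples satisfy the triangle conditions. When $\ell_1+\ell_2+\ell_3$ is even, the squared Wigner symbol is at least $cL^{-2}$ [11, Eq. (17)]. The expression is thus at least $c\varepsilon^{-3}L^{4-2\alpha}=c\varepsilon$. The same holds for the other two terms.

Substituting $V_i=\sigma_LZ_i+\Delta_i$ and using (12),
$$b\ge c\varepsilon\sigma_L^2-C\varepsilon\omega(|\sigma_L|+\omega)\ge\varepsilon(c'\sigma_L^2-C'\omega^2).$$
Integration against $w$ proves the bound on $M$. ∎

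**Proof of Lemma 7.** The bound on $\omega$ follows from $(Ld)^\gamma\le1+Ld$. The Gaussian variable $\sigma_L(x)$ has a density bounded uniformly in $x$ and $L$, so $\mathbb E\rho(x)^{-2}\le C\tau$.

On $\mathcal F$, the function $\sigma$ takes negative values and, having average $1$, values above $1$. Take spherical coordinates with pole in $\{\sigma<0\}$. There are colatitudes $0<\vartheta_0<\vartheta_1<\pi$ and an interval of longitudes on which, for all large $L$, we have $\sigma_L<0$ at $\vartheta_0$ and $\sigma_L>1$ at $\vartheta_1$.

Each of these meridian segments contains an arc along which $\sigma_L$ goes from $\tau$ to $2\tau$ without leaving $[\tau,2\tau]$. The arc has length at least $(\tau/\|\sigma_L\|_{C^\gamma})^{1/\gamma}$, and on it the integrand of $\mu$ is at least $3^{-10}$. Since $\sin\vartheta$ is bounded below on $[\vartheta_0,\vartheta_1]$, integration over the longitudes completes the proof. ∎

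**Proof of Proposition 8.** We have $X_1=\sigma_LZ_1+\Delta_1+fQ_1$. The bounds (12) hold without restriction on $\omega$, and $\mathbb E\omega^2\le CL^{-2\gamma}$. By Cauchy–Schwarz,
$$\mathbb E\|X_1^2-\sigma_L^2Z_1^2\|_{L^1}+\mathbb E\|\sigma_L^2-\sigma^2\|_{L^1}\le CL^{-\gamma}.$$
Given $U$, the variable $\langle\sigma_L^2Z_1^2,h\rangle$ has mean $\langle\sigma_L^2,h\rangle$. The computation (5), with $\nu_1^{-1}\Psi_1B$ in place of $B$, bounds its variance by $CL^{-2}\|\sigma_L^2h\|^2$. This proves part 1.

Taking $h=1$ shows that $\|X_1\|$ and $\|X_{1,n}\|$ both tend to $\|\sigma\|>0$ in probability. Taking for $h$ the harmonics of degree at most $n$ gives
$$\nu_{1,n}^{-1}\,\mathbb E\|\Psi_{1,n}(X_1^2-\sigma^2)\|\le Cn^CL^{-\gamma}\to0.$$
By (1), $\nu_{1,n}^{-1}\Psi_{1,n}(\sigma^2)=4fX_{1,n}$. Part 2 follows.

For part 3, approximate $\mathbf 1_{\mathcal E}$ in $L^1$ by continuous $[0,1]$-valued functions of finitely many harmonic coefficients of $\sigma^2$. Evaluate these functions at the coefficients of $X_1^2$. Part 1 and a diagonal argument then give $\chi_L$. By Lemma 2, $\mathcal F=\{\min\sigma^2=0\}$ up to a null set.

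Finally, let $\alpha\ge5$. Almost surely, $\sigma$ belongs to the Borel set of $C^1$ functions $s$ with average $1$ and $s^2+|\nabla s|^2>0$. Suppose two such functions satisfy $s^2=\tilde s^2$. Then $(\tilde s,\nabla\tilde s)=\pm(s,\nabla s)$ at each point of the dense set $\{s\ne0\}$, and hence everywhere. The two signs define disjoint closed sets, so the sign is constant, and the averages force it to be $+$. Squaring is thus injective on this set. By the Lusin–Souslin theorem, $\sigma$ is almost surely a measurable function of $\sigma^2$. ∎

### 4.3 Main results

**Proof of Theorem 9.** The upper bounds follow from (8), Proposition 5 and the reverse Fatou lemma, since $\mathbb P(\mathcal F)=p(f)\in(0,1)$. The last assertion follows from (6), (8) and Proposition 5.

For the lower bounds we may take $f>0$. Proposition 6 gives two criteria.

**(A)** If $M>0$, Markov's inequality gives
$$\mathbb P_U(S_\tau\le0)\le\frac CM\big(L^{-1}a^{1/2}+\theta^2a+\theta L^{-1}a^{1/4}\big).$$

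**(B)** Let $k_L>0$ be deterministic. Suppose that, along a given realization,
$$k_L^2\,\mathbb E_U(S^0)^2=O(1),\qquad\liminf k_LM>0,\qquad k_L\mathbb E_U|R|\to0.$$
Then $\liminf\mathbb E_U\tanh(k_LS_\tau)>0$.

To prove (B), discard $R$ using the Lipschitz property of $\tanh$, and replace $k_LM$ by a lower bound $m>0$. By symmetry, what remains is the conditional mean of
$$\tfrac12\big[\tanh(m+k_LS^0)+\tanh(m-k_LS^0)\big].$$
This is a continuous and strictly positive function of $k_LS^0$, whose conditional laws are tight.

*The case $2<\alpha<4$.* Take $\tau=1$. Almost surely $\omega\to0$ and $\mu\to\int\sigma^2(1+|\sigma|)^{-10}>0$, while $a\le4\pi$. Hence $\liminf M/\theta>0$, and (A) gives
$$\mathbb P_U(S_1\le0)=O\big((L\theta)^{-1}+\theta+L^{-1}\big).\tag{17}$$
This tends to zero because $L\theta=fL^{2-\alpha/2}\to\infty$. Now use (2) with $\phi=\operatorname{sgn}S_1$.

*The case $4<\alpha<5$.* Take $\tau=(\log L)/L$, so that $\theta\to0$. Lemma 7 with $\gamma=1$ gives $\omega/\tau\to0$ and $a=O_{\mathbb P}(\tau)$. On $\mathcal F$, outside an event of vanishing probability, we therefore have $M\ge\frac12cc_*\theta\tau=\frac12cc_*f\varepsilon$. There the bound in (A) is
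$$O_{\mathbb P}\big(L^{(\alpha-5)/2}\sqrt{\log L}+\theta+L^{-1/4}\big)=o_{\mathbb P}(1).$$
By (6), $\mathbb E[\mathbf 1_{\mathcal F}\operatorname{sgn}S_\tau]\to p(f)$. The contribution of $\mathcal F^c$ tends to zero, so $\liminf D_L(f)\ge p(f)$.

*The case $\alpha=4$.* First take $\tau=L^{-1/2}$ and $\gamma=9/10$. Then $\theta=f\tau$, $\ \omega/\tau\to0$ and $(\omega/\tau)^2a=O_{\mathbb P}(\tau^{13/5})$. On $\mathcal F$ we have $\mu\ge c_*\tau^{10/9}$, so $M$ is at least of order $\tau^{19/9}$. The numerator in (A) is $O_{\mathbb P}(\tau^{5/2})$. Hence $\operatorname{sgn}S_{\tau_L}\to1$ in probability on $\mathcal F$.

Next take $\tau=1$. As in the first case, $\liminf M/\theta>0$, and now $L\theta=f$. So (B) applies almost surely with $k_L=L$. Let $\chi_L\to\mathbf 1_{\mathcal F}$ be given by Proposition 8. The statistic
$$\phi_L=\chi_L\operatorname{sgn}S_{\tau_L}+(1-\chi_L)\tanh(LS_1)$$
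is odd and bounded by $1$. By (6) and Fatou's lemma, $\liminf\mathbb E\phi_L>p(f)$.

*The case $\alpha=5$.* Let $\mathcal E_H$ be the event that, for every integer $K\geq 1$ and with $\tau=K/L$,
$$\omega\le H/L,\qquad\mu\ge\tau/H,\qquad a\le H\tau\qquad\text{for all large }L.$$
Since $\rho^{-2}\le\tau^2/(\sigma_L^2+\tau^2)$, Lemmas 4 and 7 show that the events $\mathcal E_H$, $H\in\mathbb N$, cover $\mathcal F$ up to a null set. Fix $H$ with $\mathbb P(\mathcal E_H)>0$. Then fix $K\ge H$ such that $CH^3/K^2\le c/(2H)$, with the constants of Proposition 6.

On $\mathcal E_H$, for large $L$,
$$M\ge\frac{cf}{2H}L^{-3/2},\qquad\mathbb E_U(S^0)^2=O(L^{-3}),\qquad\mathbb E_U|R|=O(L^{-7/4}).$$
Thus (B) applies there with $k_L=L^{3/2}$. Take $\chi_L\to\mathbf 1_{\mathcal E_H}$ from Proposition 8, and put $\phi_L=\chi_L\tanh(L^{3/2}S_{K/L})$. By (6) and Fatou's lemma, $\liminf\mathbb E\phi_L>0$. ∎

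**Proof of Corollary 10.** Consistency for $\alpha<4$ follows from Proposition 8 and Theorem 9. Inequality (9) holds because its two events are disjoint. It excludes consistency for $\alpha\ge4$, where $\limsup D_L(f)<1$.

For $\widetilde f_L$, the left-hand side of (9) equals $1+\operatorname{sgn}(f)\,\mathbb E\operatorname{sgn}S_{\tau_L}+o(1)$. By Theorem 9, this tends to $1+\lim D_L(f)$ when $\alpha\notin\{4,5\}$. ∎

**Proof of Theorem 11.** By homogeneity, assume that $\mathcal P(T^{(1)})$ has mean zero and variance at most $1$. Apply Proposition 5 with $\lambda=L^{\alpha/2-2}$ and $\gamma=(\alpha-3)/2$.

The event $\{\min\sigma_L\ge1/2\}$ has probability bounded below, by Lemma 2. On it, $J\le C$ and $\beta\le CL^{-1/2}$. Hence there is $\kappa>0$ such that, for large $L$,
$$d_{\rm TV}(T^{(s)},T^{(1)})\le1-2\kappa\qquad\text{for all }|s|\le\lambda.$$
Chebyshev's inequality at $s=1$ then yields
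$$\mathbb P\big(|\mathcal P(T^{(s)})|\le\kappa^{-1/2}\big)\ge(1-\kappa)-(1-2\kappa)=\kappa.$$
Since $\mathcal P(T^{(s)})$ is a polynomial of degree at most $2n$ in $\zeta$, (G3) gives $\mathbb E\,\mathcal P(T^{(s)})^2\le C$ for $|s|\le\lambda$.

Therefore $g(s)=\mathbb E\,\mathcal P(T^{(s)})$ is a polynomial in $s$ of degree at most $n$, bounded by $C$ on $[-\lambda,\lambda]$. Markov's inequality for polynomials gives $|g'|\le Cn^2/\lambda$ on this interval. The difference to be estimated is $|g(1)-g(-1)|\le2Cn^2/\lambda$. ∎

**Proof of Theorem 12.** Passing to subsequences, assume $f_L>0$ and $t_L\to t\in[0,\infty]$; vanishing $f_L$ is trivial and $D_L$ is even. Almost surely $\sigma_L\to1$ uniformly.

Proposition 5 with $\lambda=1$ gives, eventually, $J\le Ct_L^2$, and $\beta\to0$. Hence $D_L(f_L)\to0$ if $t=0$, and $\limsup D_L(f_L)<1$ if $t<\infty$.

In Proposition 6 take $\tau=1$. Then $\omega\to0$, $\ \mu\to4\pi\cdot2^{-10}$, $\ \theta\to0$ and $L\theta=t_L$. If $t=\infty$, (17) gives $D_L(f_L)\to1$. If $0<t<\infty$, criterion (B) with $k_L=L$ gives $\liminf D_L(f_L)>0$. ∎
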